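\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\poly}{poly}

\title{Finding Expander Subgraphs and List-Decoding Poincar\'e Distributions\\ via Randomized Multi-Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider datasets in which an unknown minority of the points satisfies a \emph{Poincar\'e inequality} and the other points are arbitrary. Bounded covariance is the special case of linear test functions. We give a randomized multifilter that finds a reweighting of the data satisfying the same inequality up to a factor of $3$, however small the minority is. It has two main consequences.

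The first is a polynomial-time algorithm for the maximum induced expander problem whose loss is independent of the size of the graph. If a bounded-degree graph contains a $k$-vertex subgraph of expansion $h$, we find a subgraph on at least $0.99k$ vertices of expansion $\Omega(h^{O(1)})$. The previous guarantee lost a factor $\log^2(n/k)$ and a further factor exponential in the inverse spectral gap.

The second is a spectral algorithm for list-decodable mean estimation with error $O(t\,\alpha^{-1/(2t)})$ from $O(\binom{d+t}{t}/\alpha)$ points, where $\alpha$ is the fraction of inliers and $t\ge1$ is any integer. It applies to every Poincar\'e distribution on $\R^d$. For this class, error below $\alpha^{-1/2}$ previously relied on the sum-of-squares hierarchy.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In list-decodable learning~\cite{BBV08,CSV17}, an $\alpha$-fraction of the input is well behaved and the rest is chosen by an adversary. When $\alpha<1/2$, the adversary can imitate the inliers several times over, so the algorithm may return several answers.

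The multi-filtering method~\cite{DKS18} handles this ambiguity one dimension at a time. It finds a function whose variance on the data is too large, and then either removes points or branches into overlapping subsets. Diakonikolas, Kane and Kongsgaard~\cite{DKK20} made the method work when the inliers are only assumed to have covariance at most $I$. Their algorithm produces $O(1/\alpha^2)$ weight functions of covariance $O(\log^2(1/\alpha))\,I$, one of which retains three quarters of the inliers. This yields the mean to within $O(\log(1/\alpha)/\sqrt\alpha)$. Other works obtained the optimal error $O(1/\sqrt\alpha)$, or almost-linear running time, under the same assumption~\cite{CMY20,DKKLT21,DKKLT22}.

The method needs a bound on the variance of the inliers that is \emph{known in advance}. Many notions of a well-behaved set do not supply one. They take the form of a Poincar\'e inequality: the variance of a function on the set is at most its average squared gradient \emph{on the same unknown set}. We discuss two examples.

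The first is expansion. A vertex set induces an expander exactly when every function satisfies a Poincar\'e inequality on it. Cheeger's inequality tells us whether a given graph \emph{is} an expander, with no loss depending on its size. Deciding whether an $n$-vertex graph \emph{contains} an expander on $k$ or more vertices is much less understood. Expander decompositions~\cite{KVV04} do not answer this question, because for $k\ll n$ they may cut every edge of the subgraph. Oveis Gharan and Rezaei~\cite{OR15} introduced the problem and gave a semidefinite programming algorithm. In a $\Delta$-regular graph containing such a subgraph with spectral gap $\lambda$, it finds one on $\Omega(k)$ vertices with gap $\lambda/(\log^2(n/k)\,e^{O(\Delta/\lambda)})$. We are not aware of a later improvement. In particular, it was not known how to find a large constant-gap expander in a cubic graph that contains one.

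The second is mean estimation with error below $\alpha^{-1/2}$. For identity covariance Gaussians, \cite{DKS18} achieve this by multi-filtering with polynomials, using exact formulas for Gaussian variances. For an unknown Poincar\'e distribution, Kothari and Steinhardt~\cite{KS17} achieve it with the sum-of-squares (SoS) hierarchy.

\emph{The aim of this paper is to extend multi-filtering from variance bounds to arbitrary Poincar\'e inequalities, with a loss that does not depend on $\alpha$.}

\subsection{Our Contributions}

Our general result is Theorem~\ref{thm:main}. Here we state its two main consequences.

\begin{definition}[Induced Spectral Gap]
For a vertex set $S$ of a graph $G$, let $\gap(S)$ be the second smallest eigenvalue of the unnormalized Laplacian of $G[S]$. Equivalently, it is the largest $\lambda$ such that
\[
\lambda\,|S|\Var_S[f]\le\sum_{xy\in E(G[S])}(f(x)-f(y))^2\qquad\text{for all } f\colon S\to\R .
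\]
A single vertex has gap $\infty$.
\end{definition}

\begin{theorem}[Finding Expander Subgraphs]\label{thm:expander}
Let $G$ be an $n$-vertex graph of maximum degree at most $\Delta$, where $\Delta\ge2$. Let $k\ge2$, $0<\lambda\le\Delta$ and $0<\eps<1/4$. Suppose that an unknown set $S$ has $|S|\ge k$ and $\gap(S)\ge\lambda$. Given $G,k,\lambda,\eps$, each of the following can be found in time $\poly(n,\Delta/\lambda,1/\eps)$ with probability at least $0.99$:
\begin{enumerate}[(a)]
\item a set $U$ with $|U|\ge(1-\eps)k$ and $\gap(U)\ge(\eps\lambda/\Delta^2)^{O(1)}$;
\item a list of $O((n/(\eps k))^2)$ sets, each of gap at least $\lambda\, e^{-O(\Delta/(\lambda\sqrt\eps))}$, one of which contains at least $(1-\eps)|S|$ vertices of $S$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
Neither bound on the gap depends on $n$ or $k$. In bounded-degree graphs, part (a) removes the factor $\log^2(n/k)$ from~\cite{OR15} and replaces the exponential loss by a polynomial one. Edge expansion $h$ and spectral gap $\lambda$ satisfy $\lambda/2\le h\le\sqrt{2\Delta\lambda}$, so the same conclusion holds for edge expansion. Thus containing an expander can be tested with the same kind of loss as being one. Part (b) gives a constant-factor approximation whenever $\lambda=\Omega(\Delta)$, for any degree. It also locates the hidden expander: almost all of $S$ lies inside one of the listed expanders.

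\paragraph{Application to List-Decodable Mean Estimation.}
Write $\nabla^jf$ for the tensor of $j$-th partial derivatives of $f$, and $\|\cdot\|$ for the Euclidean (Frobenius) norm.

\begin{definition}[Low-Degree Poincar\'e Inequality]\label{def:poincare}
A distribution $D$ on $\R^d$ with finite moments of order $2t$ is \emph{$(\sigma,t)$-Poincar\'e} if every polynomial $f$ of degree at most $t$ satisfies
$\Var_D[f]\le\sum_{j=1}^t\sigma^{2j}\,\E_D\|\nabla^jf\|^2$.
\end{definition}

For $t=1$ this says that the covariance is at most $\sigma^2I$. The classical inequality $\Var_D[f]\le\sigma^2\E_D\|\nabla f\|^2$ implies it for every $t$. So does a spectral gap of $1/(Cd)$, $C\ge1$, for the Glauber dynamics of a distribution on $\{\pm1\}^d$, with $\sigma=2\sqrt C$. Indeed, in that case $\Var_D[f]\le\frac C4\sum_i\E_D(f(x^{\oplus i})-f(x))^2$, and Taylor's formula bounds the $i$-th square by $2\sum_j4^j(\partial_i^jf(x))^2$.

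\begin{theorem}[Spectral List-Decoding]\label{thm:mean}
There is a universal constant $C$ such that the following holds. Let $T$ be a set of $n\ge C\binom{d+t}{t}/\alpha$ points in $\R^d$, of which $\alpha n$ are independent samples from a $(\sigma,t)$-Poincar\'e distribution with mean $\mu$. The other points may depend arbitrarily on these samples. Given $T,\alpha,\sigma,t$, an algorithm running in time $\poly(n,(2d)^t)$ outputs $O(1/\alpha)$ vectors such that, with probability at least $0.99$, one of them is within distance $O(\sigma t\,\alpha^{-1/(2t)})$ of $\mu$. Its only optimization primitive is the computation of a top eigenvector.
\end{theorem}

At $t=1$ the error is $O(\sigma/\sqrt\alpha)$, which is optimal~\cite{DKS18}. At $t=\lceil\ln(1/\alpha)\rceil$ it is $O(\sigma\log(1/\alpha))$. A cost of $d^{\Omega(t)}$ is unavoidable for statistical query algorithms, even for Gaussians~\cite{DKS18}.

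Error rates of this form were already known through SoS, for classical Poincar\'e distributions~\cite{KS17} and more generally under certified moment bounds~\cite{DKKPP22,Priv26}. Such certificates exist for subgaussian~\cite{DHPT25} and log-concave~\cite{Sto26} distributions. What is new in Theorem~\ref{thm:mean} is that it needs neither a semidefinite program nor knowledge of the moments of $D$, and that the number of inliers is just linear in the dimension of the space of polynomials.

\paragraph{Technical Overview.}
We maintain a probability distribution $p$ on the data $T$. Suppose we have found functions $f$ and $g$ such that the hidden set $S$ must satisfy $\Var_S[f]\le\E_S[g]$, while $\Var_p[f]>3\,\E_p[g]$. Think of $g$ as $\|\nabla f\|^2$.

When $g$ is constant, the multifilter of~\cite{DKK20} either downweights the tails of $f$ or passes to two overlapping half-lines $T_1,T_2$ with $w(T_1)^2+w(T_2)^2\le w(T)^2$. Both operations discard some inliers, and limiting this loss costs logarithmic factors. When $g$ varies, there are two further difficulties. The set $S$ may lie where $g$ is large, and then no split is safe. Moreover, a Poincar\'e inequality need not survive the removal of a few points.

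We therefore never discard a point. We multiply $p$ by a wide Gaussian window in the variable $f$, and at the same time \emph{increase} the weight of the points where $g$ is large. The center of the window is random, with density proportional to the square of the mass that remains. We track the squared geometric mean of the weights on $S$. With these choices, the unknown mean of $f$ on $S$ integrates out exactly. The window costs $S$ an amount proportional to $\Var_S[f]$, and the increase repays $\E_S[g]$, which is at least as much. So the potential grows in expectation. It starts at $\alpha^2$ or more and cannot exceed $1$, so with probability $\Omega(\alpha^2)$ we soon run out of violated inequalities.

For mean estimation, we apply this to polynomials. The final inequality then bounds the $2t$-th moments of $p$. For graphs, we apply it to all functions and obtain a vertex-weighted expander. Its weights may range over a factor exponential in $\Delta/\lambda$. To round it with only polynomial loss, we group the vertices into shallow trees of comparable weight and connect the trees by a sparse random set of paths.

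\paragraph{Related Techniques.}
The squared mass comes from~\cite{DKS18,DKK20}. Random Gaussian reweightings are the basis of Eldan's stochastic localization~\cite{Eld13}, in which the center is drawn proportionally to the mass itself. The logarithm of our potential is a multiple of a relative entropy, as in the regret analyses of filtering with few outliers~\cite{HLZ20,ZJS20}. Applying the Poincar\'e inequality to successive derivatives of a polynomial follows~\cite{KS17}, and deducing moment bounds from it is classical~\cite{AS94}. Grouping along trees (see~\cite{CKS05}) and pruning by repeated sparse cuts (see~\cite{KVV04}) are standard tools.

\section{Preliminaries}

\paragraph{Notation.}
Datasets are multisets. For $w\colon T\to\R_{\ge0}$ and $A\subseteq T$, let $w(A)=\sum_{x\in A}w(x)$. We write $\E_w$, $\Var_w$, $\Cov_w$ and $\mu_w$ for the expectation, variance, covariance and mean under $w/w(T)$. A set as a subscript denotes its uniform distribution. Let $\osc(f)=\max_Tf-\min_Tf$. In a graph, $e(A,A')$ is the number of edges between $A$ and $A'$. Running times are in the real-arithmetic model, with exact Gaussian sampling and polynomial-time eigenvector computation.

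We use three known results.

\begin{fact}[Cheeger's inequality; see~\cite{Moh89}]\label{fact:cheeger}
In a graph of maximum degree at most $\Delta$, any set $U$ with $|U|\ge2$ can be split in polynomial time into nonempty sets $A,A'$ with $e(A,A')\le\sqrt{2\Delta\gap(U)}\,\min(|A|,|A'|)$.
\end{fact}

\begin{fact}[{\cite[Proposition 1.1]{CSV17}}]\label{fact:sample}
Take $m\ge N$ independent samples from a distribution on $\R^N$ with mean $0$ and covariance at most $I$. With probability $1-e^{-\Omega(m)}$, some subset $S_0$ of at least $m/2$ samples has $\E_{S_0}[xx^T]\preceq C_0I$, where $C_0$ is a universal constant.
\end{fact}

\begin{fact}[{\cite[Appendix A]{DKK20}}]\label{fact:list}
Let $u_1,\dots,u_L\in\R^d$ have pairwise distances greater than $2\rho$. Suppose that $w_1,\dots,w_L\colon T\to[0,1]$ satisfy $w_i(T)\ge\beta|T|$ and $\Pr_{x\sim w_i}[\,|v\cdot(x-u_i)|>\rho\,]<\beta/10$ for every unit vector $v$. Then $L\le2/\beta$.
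\end{fact}

\section{Algorithm and Analysis}

Section~\ref{sec:setup} states the general theorem. Section~\ref{sec:basic} analyzes one step, and Section~\ref{sec:mainalg} analyzes the whole algorithm. Section~\ref{sec:soft} converts its output into a weight function that retains the inliers.

\subsection{Setup and Main Theorem}\label{sec:setup}

Throughout this section, $T$ is a finite set of size $n$, and $S\subseteq T$ is an unknown set with $|S|\ge\alpha n$.

\begin{definition}[Test and Tester]
A \emph{test} is a pair of functions $f\colon T\to\R$ and $g\colon T\to\R_{\ge0}$. It is \emph{valid} if $\Var_S[f]\le\E_S[g]$. A \emph{tester of width $W$} takes a probability distribution $p$ on $T$ with full support, and either accepts $p$ or returns a valid test with
\[
\Var_p[f]>3\,\E_p[g]\qquad\text{and}\qquad\max\bigl(\osc(f)^2,\ \max_Tg\bigr)\le W\Var_p[f].
\]
\end{definition}

Acceptance alone is not useful, since a distribution close to a point mass may be accepted. We also need $p$ to account for $S$. A \emph{loss rule} assigns to each accepted $p$ a function $b_p\colon T\to[0,1]$. A typical choice is the indicator of the points that we would discard when rounding $p$.

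\begin{theorem}[Main Theorem]\label{thm:main}
Fix a tester of width $W$, a loss rule and $0<\xi\le1$. The algorithm \textsc{Random-Multifilter} runs for $O((W+\xi^{-2})\log(2/\alpha))$ iterations. Each takes $O(n^2)$ time, besides one call to the tester and at most one to the rule. Any distribution it outputs is accepted by the tester. With probability at least $\alpha^2\xi^2/4$, it outputs a distribution $p$ with
\begin{equation}\label{eq:loss}
\E_S[b_p]\le\E_p[b_p]+\xi .
\end{equation}
\end{theorem}

The analysis uses the potential
\[
\Phi(p)=\prod_{x\in S}\bigl(|S|\,p(x)\bigr)^{2/|S|}.
\]
By the AM--GM inequality, $\Phi(p)\le p(S)^2\le1$. The uniform distribution has $\Phi\ge\alpha^2$. If $p'=ph/\E_p[h]$ for a positive function $h$, then
\begin{equation}\label{eq:update}
\Phi(p')=\Phi(p)\,\frac{\exp(2\,\E_S[\ln h])}{\E_p[h]^2}.
\end{equation}

\subsection{Basic Multifilter}\label{sec:basic}

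\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Window}

Input: a distribution $p$, and a test $(f,g)$ returned for $p$ by a tester of width $W$
\begin{enumerate}[1.]
\item Let $a=1/(12W)$, \ $y=f\sqrt{a/\Var_p[f]}$, \ and $u=g\cdot a/\Var_p[f]$.
\item For $x,x'\in T$, let $X(x,x')=\frac12(u(x)+u(x'))-\frac14(y(x)-y(x'))^2$.
\item Draw a pair $(x,x')$ with probability proportional to $p(x)p(x')e^{X(x,x')}$. Then draw $z$ from the Gaussian with mean $\frac12(y(x)+y(x'))$ and variance $\frac12$.
\item Let $h_z=\exp\bigl(\frac12u-\frac12(y-z)^2\bigr)$, and return $p'=p\,h_z/\E_p[h_z]$.
\end{enumerate}
\end{minipage}}

\medskip
Step 3 is a way of sampling $z$ with density proportional to $\E_p[h_z]^2$. This density cancels the denominator in~\eqref{eq:update}, and what remains is a Gaussian integral that does not depend on where $S$ is centered.

\begin{lemma}\label{lem:window}
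The output of \textsc{Window} satisfies $\E[\Phi(p')]\ge e^{1/(144W)}\,\Phi(p)$.
\end{lemma}

\begin{proof}
Let $Z=\E[e^{X(x,x')}]$ for independent $x,x'\sim p$. Completing the square gives
\[
h_z(x)h_z(x')=e^{X(x,x')}\exp\Bigl(-\bigl(z-\tfrac12(y(x)+y(x'))\bigr)^2\Bigr).
\]
Hence $z$ has density $\E_p[h_z]^2/(\sqrt\pi\,Z)$. Moreover,
\[
2\,\E_S[\ln h_z]=\E_S[u]-\Var_S[y]-(z-\E_S[y])^2\ge-(z-\E_S[y])^2,
\]
because the test is valid. By~\eqref{eq:update},
\[
\E[\Phi(p')]\ge\frac{\Phi(p)}{\sqrt\pi\,Z}\int_\R e^{-(z-\E_S[y])^2}\,dz=\frac{\Phi(p)}Z .
\]

It remains to bound $Z$. We have $\Var_p[y]=a$ and $\E_p[u]<a/3$. Therefore $\E[X]\le a/3-a/2=-a/6$ and $\E|X|\le a$. The width condition gives $\osc(y)^2\le1/12$ and $\max_T u\le1/12$, so $|X|\le1/12$. Using $e^X\le1+X+X^2$, we obtain
\[
Z\le1-\frac a6+\frac a{12}=1-\frac1{144W}.\qedhere
\]
\end{proof}

\subsection{Main Algorithm}\label{sec:mainalg}

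The algorithm cannot check~\eqref{eq:loss}, since it does not know $S$. However, if~\eqref{eq:loss} fails, then shifting weight towards large values of $b_p$ raises the potential. So at an accepted distribution we stop with a small probability, and otherwise make this shift.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\textbf{Algorithm} \textsc{Random-Multifilter}

Input: $T$, $\alpha$, $\xi$, a tester of width $W$, and a loss rule
\begin{enumerate}[1.]
\item Let $p$ be uniform on $T$. Let $\gamma=\min(1/(144W),\,\xi^2/2)$ and $J=\lceil\gamma^{-1}\ln(2/\alpha^2)\rceil$.
\item For $i=0,\dots,J-1$, run the tester on $p$.
\begin{enumerate}[(a)]
\item If it returns a test, replace $p$ by the output of \textsc{Window}.
\item If it accepts, then with probability $\xi^2/2$ output $p$ and stop. Otherwise replace $p$ by $p\,e^{\xi b_p}/\E_p[e^{\xi b_p}]$.
\end{enumerate}
\item Stop without output.
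\end{enumerate}
\end{minipage}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time and the acceptance of the output can be read off the algorithm. Call an iteration \emph{good} if the tester accepts the current $p$ and~\eqref{eq:loss} holds. Assign potential $0$ to a run that has produced an output.

We claim that an iteration that is not good multiplies the expected potential by at least $e^\gamma$. In Step 2(a), this is Lemma~\ref{lem:window}. In Step 2(b), we have $\E_S[b_p]>\E_p[b_p]+\xi$, and Hoeffding's lemma gives $\ln\E_p[e^{\xi b_p}]\le\xi\E_p[b_p]+\xi^2/8$. By~\eqref{eq:update}, the factor is at least
\[
(1-\xi^2/2)\,e^{2(\xi^2-\xi^2/8)}\ge e^{3\xi^2/4}\ge e^\gamma .
\]

Let $Y_i$ be the potential after $i$ iterations if none of them was good, and $0$ otherwise. Let $\pi_i$ be the probability that iteration $i$ is reached and is the first good one. Since $Y_i\le1$, the claim gives $\E[Y_{i+1}]\ge e^\gamma(\E[Y_i]-\pi_i)$. Multiplying by $e^{-\gamma(i+1)}$ and summing, we get
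\[
\sum_{i<J}\pi_i\ \ge\ \sum_{i<J}e^{-\gamma i}\pi_i\ \ge\ Y_0-e^{-\gamma J}\E[Y_J]\ \ge\ \alpha^2/2 .
\]
At the first good iteration, the algorithm outputs $p$ with probability $\xi^2/2$.
\end{proof}

\subsection{Soft Outlier Removal}\label{sec:soft}

Given $p$, choose $\theta>0$ with $\sum_x\min(p(x),\theta)=1/8$, and let $w_p=\min(1,p/\theta)$.

\begin{lemma}\label{lem:flat}
We always have $w_p/w_p(T)\le8p$. With the loss rule $b_p=1-w_p$ and $\xi=1/8$, \textsc{Random-Multifilter} outputs a distribution $p$ satisfying $w_p(S)\ge3|S|/4$ with probability at least $\alpha^2/256$.
\end{lemma}

\begin{proof}
The first claim holds because $w_p/w_p(T)=8\min(p,\theta)$. For the second, note that $\E_p[b_p]\le p(\{x:p(x)<\theta\})\le1/8$. So~\eqref{eq:loss} gives $\E_S[1-w_p]\le1/4$.
\end{proof}

As a first example, we replace the factor $\log^2(1/\alpha)$ in the outlier removal guarantee of~\cite{DKK20} by a constant.

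\begin{corollary}
Suppose that $T\subset\R^d$ and $\Cov_S\preceq I$. In polynomial time we can find $O(1/\alpha^2)$ functions $w\colon T\to[0,1]$ with $\Cov_w\preceq24I$ such that, with probability at least $0.99$, one of them has $w(S)\ge3|S|/4$.
\end{corollary}

\begin{proof}
Every point of $S$ is within $\sqrt n$ of $\mu_S$. Join two points of $T$ if their distance is at most $2\sqrt n$. Then $S$ lies in one component, of size $n'$ say, and every component has diameter at most $2n^{3/2}$. Run the algorithm on the component of a uniformly random point, with $\alpha$ rescaled to that component, and skip components with fewer than $\alpha n$ points. The tester returns $(v\cdot x,1)$ if the top unit eigenvector $v$ of $\Cov_p$ has eigenvalue above $3$. It has width $4n^3$. By Lemma~\ref{lem:flat}, every output has $\Cov_{w_p}\preceq8\Cov_p\preceq24I$, and a run succeeds with probability at least $(n'/n)(\alpha n/n')^2/256\ge\alpha^2/256$. Repeat $O(1/\alpha^2)$ times.
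\end{proof}

\section{Finding Expander Subgraphs}

We now prove Theorem~\ref{thm:expander}. Let $G=(V,E)$, and take $T=V$ and $\alpha=k/n$. After dividing $\eps$ by $3$, we may assume that $\eps<1/12$ and aim for $1-3\eps$ in place of $1-\eps$. Set
\[
\eta=\frac{\eps\lambda}{240\Delta},\qquad\zeta=\frac\eta{4n},\qquad M=\exp\Bigl(4\sqrt{\Delta/(\lambda\eta)}\Bigr)=e^{O(\Delta/(\lambda\sqrt\eps))}.
\]

\subsection{A Weighted Expander}

Given $p$, let each edge $xy$ have weight $c(xy)=\min(p(x),p(y))$, and \emph{assign} it to an endpoint attaining this minimum. Write $c(A,A')$ for the total weight of the edges between $A$ and $A'$. For $f\colon V\to\R$, define
\[
g_f(x)=\frac1\lambda\sum_{xy\text{ assigned to }x}(f(x)-f(y))^2+\zeta\Var_V[f].
\]
Each edge of $G[S]$ is assigned to a vertex of $S$. Since $\gap(S)\ge\lambda$, every test $(f,g_f)$ is valid.

Both $\Var_p[f]$ and $\E_p[g_f]$ are quadratic forms on functions modulo constants, and the latter is positive definite. The tester maximizes their ratio by an eigenvector computation, and accepts if the maximum is at most $3$. Otherwise it returns the maximizer. We have $\osc(f)^2\le2n\Var_V[f]\le(2n/\zeta)\E_p[g_f]$ and $\max_V g_f\le(2\Delta/\lambda)\osc(f)^2$, so the tester has width $2n\Delta/(\lambda\zeta)$. Since $\Var_V[f]\le\osc(f)^2/4$, an accepted $p$ satisfies
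\begin{equation}\label{eq:weighted}
\Var_p[f]\le\frac3\lambda\sum_{xy\in E}c(xy)(f(x)-f(y))^2+\zeta\osc(f)^2\qquad\text{for all }f .
\end{equation}

\begin{lemma}\label{lem:structure}
Let $p$ be accepted.
\begin{enumerate}[(i)]
\item If $\eta/n\le p(A)\le1/2$, then $c(A,V\setminus A)\ge\lambda\,p(A)/12$.
\item We can find $B\subseteq V$ with $p(B)\ge1-2\eta$, $\min_Bp\ge\eta/n$ and $\max_Bp\le M\min_Bp$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply~\eqref{eq:weighted} to the indicator of $A$. Its variance is at least $p(A)/2$, and $\zeta\le p(A)/4$.

For (ii), take $f=\ln\max(p,\eta/n)$. We use twice that $s\ln^2(1/s)\le1$ for $0<s\le1$. First, it gives $c(xy)(f(x)-f(y))^2\le\max(p(x),p(y))$, and these terms sum to at most $\Delta$. Second, it gives $\zeta\osc(f)^2\le1$. Thus $\Var_p[f]\le4\Delta/\lambda$. Let $B$ consist of the vertices with $p(x)\ge\eta/n$ and $|f(x)-\E_p[f]|\le\frac12\ln M$. The first condition excludes mass at most $\eta$, and by Chebyshev's inequality so does the second.
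\end{proof}

\subsection{Pruning}

In both parts of the theorem we construct a subgraph with no sparse balanced cut. The next lemma turns such a subgraph into an expander.

\begin{lemma}\label{lem:prune}
Let $F\subseteq V$ carry nonnegative weights $\nu$ with $\nu(F)\ge3\eps$, and let $\psi>0$. Suppose that $e(A,A')\ge\psi|F|$ for every partition $F=A\sqcup A'$ with $\nu(A),\nu(A')\ge\eps$. Then in polynomial time we can find $U\subseteq F$ with $\nu(F\setminus U)<\eps$ and $\gap(U)\ge\psi^2/(2\Delta)$.
\end{lemma}

\begin{proof}
Start with $U=F$. While $\gap(U)<\psi^2/(2\Delta)$, split $U$ by Fact~\ref{fact:cheeger} and delete the side of smaller $\nu$-weight. Each deletion cuts fewer than $\psi$ edges per deleted vertex, so $e(U,F\setminus U)<\psi|F|$ throughout. If $\nu(F\setminus U)$ ever reached $\eps$, then at the first such time we would have $\nu(U)\ge(\nu(F)-\eps)/2\ge\eps$. This contradicts the hypothesis.
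\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expander}(b)]
Let $p$ be accepted, and let $B$ be as in Lemma~\ref{lem:structure}. For a partition $B=A\sqcup A'$ with $\eps\le p(A)\le p(A')$, we have
\[
c(A,A')\ge\lambda\eps/12-\Delta\,p(V\setminus B)\ge\lambda\eps/24 .
\]
Every edge inside $B$ has weight at most $\max_Bp\le M/|B|$. So Lemma~\ref{lem:prune} applies with $F=B$, $\nu=p$ and $\psi=\lambda\eps/(24M)$. It gives a set $U_p$ with
\[
p(V\setminus U_p)\le\eps+2\eta\le2\eps,\qquad\gap(U_p)\ge\psi^2/(2\Delta)=\lambda\,e^{-O(\Delta/(\lambda\sqrt\eps))}.
\]
Apply Theorem~\ref{thm:main} with $\xi=\eps$, taking $b_p$ to be the indicator of $V\setminus U_p$. With probability at least $\alpha^2\eps^2/4$, we get $|S\setminus U_p|\le3\eps|S|$. We output the sets $U_p$ from $O(1/(\alpha\eps)^2)$ independent runs.
\end{proof}

\subsection{Rounding with Polynomial Loss}

We now prove Theorem~\ref{thm:expander}(a). The idea is to lose powers of $\ln M$ rather than of $M$. A ball around a light vertex gains weight exponentially fast, so it catches up with the heaviest vertices of $B$ within radius $O((\Delta/\lambda)\ln M)$. We treat such a region as a single vertex, and keep only a few short paths inside it on average.

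Run \textsc{Random-Multifilter} with $\xi=\eta$, taking $b_p$ to be the indicator of $V\setminus H$, where $H=\{x:p(x)>1/k\}$. If~\eqref{eq:loss} holds, then $p(H)\le|S\cap H|/|S|+\eta\le|H|/k+\eta$. That is,
\begin{equation}\label{eq:cap}
\sum_{x\in V}\max(p(x)-1/k,\,0)\le\eta .
\end{equation}
Fix an accepted $p$ satisfying~\eqref{eq:cap}, and let $B$ be as in Lemma~\ref{lem:structure}. Define
\[
\tau=\min(\max\nolimits_Bp,\ 1/k),\qquad R=\lceil(24\Delta/\lambda)\ln M\rceil .
\]

\begin{lemma}\label{lem:clusters}
We can find vertex-disjoint rooted trees in $G$, called \emph{clusters}, each of depth at most $2R$, with the following property. Let $\omega=\min(p,\tau)$ on the clusters and $\omega=0$ elsewhere. Then $\omega(V)\ge1-4\eta$, and every cluster $C$ has $\tau\le\omega(C)\le(\Delta+2)\tau$.
\end{lemma}

\begin{proof}
Let $A_i$ be the ball of radius $i$ around a vertex of $B$. As long as $p(A_i)\le1/2$, Lemma~\ref{lem:structure}(i) gives
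\[
p(A_{i+1}\setminus A_i)\ge c(A_i,V\setminus A_i)/\Delta\ge\lambda\,p(A_i)/(12\Delta).
\]
Since $p(A_0)\ge\tau/M$ and $\tau\le1/2$, it follows that $p(A_R)\ge\tau$. Hence $A_R$ also has weight at least $\tau$ under $\min(p,\tau)$.

Choose a maximal subset of $B$ with pairwise distances greater than $2R$. Run a simultaneous breadth-first search from these centers to depth $2R$. The resulting trees cover $B$, and each contains the ball of radius $R$ around its center. So each has weight at least $\tau$ under $\min(p,\tau)$.

We split each tree as follows. While its remaining weight is at least $\tau$, detach the subtree of a deepest vertex whose subtree has weight at least $\tau$. This piece weighs at most $(\Delta+1)\tau$, because its root weighs at most $\tau$ and each child's subtree weighs less than $\tau$. Finally, merge any remainder with the last piece, to which it is adjacent.

The vertices outside the clusters have $p$-mass at most $2\eta$. Truncation at $\tau$ loses at most another $2\eta$: this follows from~\eqref{eq:cap} if $\tau=1/k$, and from $p(B)\ge1-2\eta$ otherwise.
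\end{proof}

There are at most $1/\tau$ clusters. Let $\tilde c(xy)=\min(\omega(x),\omega(y))$. Then
\begin{equation}\label{eq:ctilde}
\tilde c\le\min(c,\tau),\qquad\sum_{e\in E}\tilde c(e)\le\Delta/2,\qquad\sum_{e\in E}(c(e)-\tilde c(e))\le4\Delta\eta .
\end{equation}
Set $\beta=5\Delta\eta$ and $\kappa=2+48/\beta$. \emph{Sample} each edge $e$ independently with probability $\min(1,\kappa\tilde c(e)/\tau)$.

\begin{claim}\label{claim:sample}
With probability at least $1/2$, both of the following hold. At most $2\kappa\Delta/\tau$ edges are sampled. Any two disjoint unions of clusters $P,Q$ with $\tilde c(P,Q)\ge\beta$ are joined by at least $\beta/(2\tau)$ sampled edges.
\end{claim}

\begin{proof}
By Markov's inequality, the first statement fails with probability at most $1/4$. Now fix $P$ and $Q$. If the edges between them that are sampled with probability $1$ have total $\tilde c$-weight at least $\beta/2$, then there are at least $\beta/(2\tau)$ such edges. Otherwise, the expected number of sampled edges between $P$ and $Q$ is at least $\kappa\beta/(2\tau)=(\beta+24)/\tau$. By the Chernoff bound, the number is less than half its expectation with probability at most $e^{-3/\tau}$. There are at most $3^{1/\tau}$ pairs $(P,Q)$, and $(3/e^3)^{1/\tau}<1/4$.
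\end{proof}

Assume that the conclusion of the claim holds. In each cluster $C$, pick $\lceil\omega(C)/\tau\rceil$ distinct vertices, which is possible because $\omega\le\tau$. Spread the weight $\omega(C)$ evenly over them. This defines weights $\nu\le\tau$ with $\nu(C)=\omega(C)$, supported on at most $2/\tau$ vertices.

\emph{Mark} these vertices and the endpoints of all sampled edges. Let $F$ be the union of the tree paths from the marked vertices to the roots of their clusters. Then $F\cap C$ is nonempty and connected for every cluster $C$, and
\begin{equation}\label{eq:sizeF}
|F|\le(2R+1)(2+4\kappa\Delta)/\tau .
\end{equation}

\begin{lemma}\label{lem:balanced}
Every partition $F=A\sqcup A'$ with $\nu(A),\nu(A')\ge\eps$ has $e(A,A')\ge\eta/((\Delta+2)\tau)$.
\end{lemma}

\begin{proof}
Let $Y$ be the union of the clusters that meet both $A$ and $A'$. Each of these clusters contains an edge from $A$ to $A'$. If $\omega(Y)\ge\eta$, there are at least $\eta/((\Delta+2)\tau)$ of them, and we are done.

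Otherwise, let $P$ and $Q$ be the unions of the clusters that meet only $A$ and only $A'$, respectively. Then $\omega(P),\omega(Q)\ge\eps-\eta\ge\eps/2$. By symmetry, assume that $p(P)\le1/2$. Lemma~\ref{lem:structure}(i) gives $c(P,V\setminus P)\ge\lambda\eps/24=10\Delta\eta$. Since $\tilde c$ vanishes on edges with an endpoint outside the clusters, \eqref{eq:ctilde} gives
\[
\tilde c(P,Q)\ge10\Delta\eta-4\Delta\eta-\Delta\,\omega(Y)\ge\beta .
\]
So at least $\beta/(2\tau)\ge\eta/\tau$ sampled edges join $P$ to $Q$. Their endpoints are marked, so they join $A$ to $A'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expander}(a)]
By~\eqref{eq:sizeF} and Lemma~\ref{lem:balanced}, Lemma~\ref{lem:prune} applies to $F$ and $\nu$ with
\[
\psi=\frac{\eta}{(\Delta+2)(2R+1)(2+4\kappa\Delta)}=(\eps\lambda/\Delta^2)^{O(1)}.
\]
It returns a set $U$ with $\gap(U)\ge\psi^2/(2\Delta)$ and $\nu(U)\ge1-4\eta-\eps\ge1-2\eps$. Since $\nu\le\tau\le1/k$, we have $|U|\ge(1-2\eps)k$.

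One attempt takes polynomial time and succeeds with probability at least $\alpha^2\eta^2/8$. We can check the size and the gap of its output, so $O(1/(\alpha\eta)^2)$ attempts suffice.
\end{proof}

\section{List-Decodable Mean Estimation}

We now prove Theorem~\ref{thm:mean}. Let $D$ be the inlier distribution and let $K=2C_0$, with $C_0$ as in Fact~\ref{fact:sample}. Rescale the data so that $\sigma^2=1/(4+8K)$. In particular, $K\sigma^2\le1/8$. All polynomials below have degree at most $t$, and we write
\[
\Gamma f(x)=\sum_{j=1}^t\|\nabla^jf(x)\|^2 .
\]

\subsection{Sample Complexity}

A small sample need not satisfy the classical Poincar\'e inequality, because the empirical average of $\|\nabla f\|^2$ could be too small. Including the higher derivatives in $\Gamma f$ avoids this problem without any anti-concentration assumption.

\begin{lemma}\label{lem:representative}
With probability $1-e^{-\Omega(\alpha n)}$, there is a set $S\subseteq T$ with $|S|\ge\alpha n/4$ such that:
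\begin{enumerate}[(i)]
\item every point of $S$ is within $\sqrt d$ of $\mu$, and $\E_S[(x-\mu)(x-\mu)^T]\preceq I/8$;
\item $\Var_S[f]\le\E_S[\Gamma f]$ for every polynomial $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an $L^2(D)$-orthonormal basis of the mean-zero polynomials. It has fewer than $\binom{d+t}t$ elements. Apply Fact~\ref{fact:sample} to the vector of its values at each inlier. We get a set $S_0$ of at least half the inliers with $\E_{S_0}(f-\E_Df)^2\le C_0\Var_D[f]$ for all polynomials $f$. (Almost surely, all polynomials of zero variance equal their means on the inliers.) In particular, $\E_{S_0}\|x-\mu\|^2\le C_0\sigma^2d$. Let $S$ consist of the points of $S_0$ with $\|x-\mu\|^2\le K\sigma^2d$. By Markov's inequality $|S|\ge|S_0|/2$, and therefore
\begin{equation}\label{eq:rep}
\E_S(f-\E_Df)^2\le K\Var_D[f]\qquad\text{for all polynomials } f.
\end{equation}
Taking $f$ linear completes the proof of (i).

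For (ii), fix $f$, and let $a_j=\E_D\|\nabla^jf\|^2$ and $s_j=\E_S\|\nabla^jf\|^2$. Both vanish for $j>t$. For each entry $h$ of $\nabla^jf$, inequality~\eqref{eq:rep} gives $(\E_Dh)^2\le2\,\E_S[h^2]+2K\Var_D[h]$. Hence $\E_D[h^2]\le2\,\E_S[h^2]+(1+2K)\Var_D[h]$. Apply Definition~\ref{def:poincare} to $h$ and sum over the entries:
\[
a_j\le2s_j+(1+2K)\sum_{i\ge1}\sigma^{2i}a_{j+i}.
\]
Now sum over $j\ge1$. Since $(1+2K)\sum_{i\ge1}\sigma^{2i}\le1/2$, we obtain $\sum_{j\ge1}a_j\le4\sum_{j\ge1}s_j$. Thus
\[
\Var_S[f]\le K\Var_D[f]\le K\sigma^2\sum_{j\ge1}a_j\le\sum_{j\ge1}s_j=\E_S[\Gamma f].\qedhere
\]
\end{proof}

\subsection{The Estimator}

Fix $S$ as in Lemma~\ref{lem:representative}. One run of the estimator picks a uniformly random point of $T$, and lets $T'$ be the set of points within $2\sqrt d$ of it. With probability at least $\alpha/4$, we have $S\subseteq T'$. The run then applies Lemma~\ref{lem:flat} to $T'$, with inlier fraction $\alpha/4$ and the tests $(f,\Gamma f)$. These tests are valid when $S\subseteq T'$.

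The form $\E_p[\Gamma f]$ is positive definite on polynomials modulo constants. The tester maximizes $\Var_p[f]/\E_p[\Gamma f]$ by an eigenvector computation in dimension less than $\binom{d+t}t$. It accepts if the maximum is at most $3$, and otherwise returns the maximizer.

\begin{lemma}\label{lem:width}
This tester has width $10t(16d)^t$.
\end{lemma}

\begin{proof}
Let $x\in T'$ minimize $\Gamma f$, so that $\Gamma f(x)<\Var_p[f]/3$ for a returned test. The diameter of $T'$ is at most $4\sqrt d$. For $x'\in T'$, Taylor expansion at $x$ bounds each of $|f(x')-f(x)|$ and $\|\nabla^if(x')\|$, $1\le i\le t$, by $e(4\sqrt d)^t\sqrt{\Gamma f(x)}$. So $\osc(f)^2$ and $\max_{T'}\Gamma f$ are both at most $4e^2t(16d)^t\,\Gamma f(x)$.
\end{proof}

The tester only examines variances. Nevertheless, acceptance certifies a bound on higher moments in every direction.

\begin{lemma}\label{lem:moments}
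If $p$ is accepted, then $\E_p|v\cdot(x-\mu_p)|^{2t}\le(3t)^{2t}$ for every unit vector $v$.
\end{lemma}

\begin{proof}
Let $y=v\cdot(x-\mu_p)$ and $m_s=(\E_p|y|^s)^{1/s}$. We show by induction that $m_{2s}\le3s$ for $1\le s\le t$. The polynomial $f=y$ gives $m_2^2\le3$.

For $s\ge2$, take $f=y^s$. Then $\|\nabla^jf\|\le s^j|y|^{s-j}$ for $j\le s$, and the higher derivatives vanish. Acceptance and Jensen's inequality give
\[
m_{2s}^{2s}-m_s^{2s}\le\Var_p[f]\le3\sum_{j=1}^ss^{2j}\,m_{2s}^{2s-2j}.
\]
Suppose that $m_{2s}>3s$. Then the right side is at most $\frac38m_{2s}^{2s}$, so $m_{2s}\le(8/5)^{1/4}m_s$. By induction, $m_s\le m_{2\lceil s/2\rceil}\le3\lceil s/2\rceil\le2s$. Hence $m_{2s}<3s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $\beta=3\alpha/16$ and $\rho=3t(100/\beta)^{1/(2t)}$. Perform $O(1/\alpha^3)$ independent runs, extend each $w_p$ by zero to $T$, and keep the outputs with $w_p(T)\ge\beta n$. Among their means $\mu_p$, return a maximal subset with pairwise distances greater than $2\rho$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:width}, this takes time $\poly(n,(2d)^t)$.

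By Lemmas~\ref{lem:flat} and~\ref{lem:moments}, every output and every unit vector $v$ satisfy
\begin{equation}\label{eq:wmoment}
\E_{w_p}|v\cdot(x-\mu_p)|^{2t}\le8(3t)^{2t}=0.08\,\beta\rho^{2t}.
\end{equation}
Markov's inequality and Fact~\ref{fact:list} show that the returned list has at most $2/\beta=O(1/\alpha)$ elements.

By Lemma~\ref{lem:flat}, each run has probability $\Omega(\alpha^3)$ of producing $p$ with $w_p(S)\ge3|S|/4\ge\beta n$. So with probability at least $0.995$ some run does, and its output is kept. Let $\mu'$ be the mean of $w_p$ restricted to $S$. This restriction has at least a $\beta$-fraction of the weight of $w_p$, so~\eqref{eq:wmoment} and Jensen's inequality give $\|\mu'-\mu_p\|\le\rho$. Its normalized weights are at most $4/(3|S|)$, so Lemma~\ref{lem:representative}(i) gives $\|\mu'-\mu\|\le1$. Therefore some returned vector is within $3\rho+1=O(t\,\alpha^{-1/(2t)})$ of $\mu$.

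For large enough $C$, Lemma~\ref{lem:representative} fails with probability at most $0.005$. Undoing the rescaling completes the proof.
\end{proof}

\section{Conclusions}

We have shown that a Poincar\'e inequality satisfied by a hidden minority of the data can be recovered, up to a constant factor, by multi-filtering. This gives an approximation for the maximum induced expander problem that is independent of the size of the graph, and a spectral list-decoding algorithm for Poincar\'e distributions.

Several questions remain. We have not optimized the exponent in Theorem~\ref{thm:expander}(a). Can the gap be preserved up to a constant factor in bounded-degree graphs, as it is for the weighted expander in~\eqref{eq:weighted}? For large degree, is a loss of $\poly(\Delta/\lambda)$ possible? Our running times are polynomial but far from linear, and at $t=1$ they do not compete with~\cite{DKKLT22}. It would be interesting to obtain an almost-linear time version, or a deterministic one.

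\end{document}
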